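\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumptionA}{Assumption (A)}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\Large\textbf{The Boundary Flux in Reflected Mean Field Games\\[3pt]
of Volatility Control on the Half-Line}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines the Lebesgue decomposition of the expected reflection
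$\kappa(\mathrm dt)=\E[\mathrm dK_t]$ in a class of mean field games on the half-line. The state has no drift, and its variance is chosen in a compact interval of positive numbers at a Lipschitz, strongly convex cost. The other running and terminal costs are bounded and regular. The price $h$ of reflection is $1/2$-H\"older in time and Lipschitz in the measure. For every equilibrium, $\kappa$ is equivalent to Lebesgue measure on the set of times where a Marcinkiewicz integral of $h$ converges, and is singular on the complement. An arbitrarily small Weierstrass price thus moves all the reflection into a deterministic null set of times. Nevertheless, $\kappa$ charges no set of Hausdorff dimension less than one. We also deduce that equilibria can fail to exist when $h$ is only measurable in time.
\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) were proposed in \cite{HMC,LL} to describe equilibria of many small, exchangeable players. When the state is a queue length or a reserve, it is kept nonnegative by a reflection process $K$, which measures idleness or injected capital. The measure $\mathrm dK_t$ of a single diffusive player lives on a random null set of times. One expects that averaging over the population removes this singularity, so that the population has an ordinary rate of reflection. We ask whether this is true in equilibrium.

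We consider the following game. Given a flow $(\mu_t)$ of probability measures on $\R_+$, a player chooses a control with values in $U=[a_-,a_+]$, where $0<a_-<a_+$, to minimize
\begin{equation}\label{cost}
\E\left[\int_0^T\big(L(u_t)+f(t,X_t,\mu_t)\big)\dd t+\int_0^Th(t,\mu_t)\dd K_t+g(X_T,\mu_T)\right],
\end{equation}
subject to
\begin{equation*}
\begin{cases}
\mathrm dX_t=\sqrt{2u_t}\dd B_t+\mathrm dK_t,\qquad X_0\sim\lambda,\\
X_t\ge0,\qquad \int_0^TX_t\dd K_t=0 .
\end{cases}
\end{equation*}
In equilibrium $\mu_t$ is the law of the optimal state. The object of this paper is the \emph{boundary flux}, the measure on $[0,T]$ given by
\[
\kappa\big((s,t]\big):=\E[K_t-K_s].
\]

Three lines of work bear on the question. The first is the existence theory for reflected MFGs. Bayraktar, Budhiraja and Cohen \cite{BBC} treat uncontrolled volatility. Laayoun, Jarni and Missaoui \cite{LJM} adapt the method of Lacker \cite{Lac} to obtain equilibria with controlled volatility and a price $h$ that is continuous in time; see also \cite{BWY,LM}. The game \eqref{cost} belongs to the class of \cite{LJM}. These existence theorems give no information on the absolute continuity of $\kappa$.

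A second line concerns linear parabolic equations with prescribed coefficients. Fabes and Kenig \cite{FK} showed that parabolic measures can be singular, and Kaufman and Wu \cite{KW2} that they can have arbitrarily small dimension. Carleson conditions on the coefficients are sufficient for absolute continuity \cite{HL,DPP}. Square integrals like the one used below appear for the heat equation with a rough moving boundary; see \cite{KW1,LeM,BEFS}.

A third line starts from the theorem of Makarov \cite{Mak} that harmonic measure of a simply connected planar domain has dimension one. Quasilinear elliptic analogues are studied in \cite{Akm}.

In our problem the boundary is flat, the dynamics are smooth in the control, and the diffusion coefficient is an unknown selected by optimization. For prices that are $1/2$-H\"older in time, and under the other conditions of Assumption (A) below, we obtain a necessary and sufficient criterion in terms of the price. Up to null sets, the flux has a positive density exactly at the times $t$ where
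\begin{equation}\label{marc}
\int_0^T\frac{|h(s,\mu_t)-h(t,\mu_t)|^2}{|s-t|^2}\dd s<\infty ,
\end{equation}
and its singular part is carried by the remaining times. This is the Marcinkiewicz integral that Stein and Zygmund \cite{SZ} related to differentiability of order $1/2$. We also prove a Makarov-type bound for $\kappa$.

The singularity has a nonlinear cause. Let $z$ be the second space derivative of the value function and $G$ the Hamiltonian. As the boundary is approached through smaller and smaller scales, $G(z)$ stays within bounded distance of a martingale under Lebesgue measure, while $z$ does so under $\kappa$. Since $G$ has different slopes at $+\infty$ and $-\infty$, the two measures must be mutually singular wherever $z$ is unbounded.

Section~\ref{sec2} gives the relaxed formulation and the assumptions, states Theorems~\ref{main} and~\ref{dim}, and proves two corollaries. Sections~\ref{sec3} and~\ref{sec4} contain the proofs of the theorems. The Appendix lists the classical results that we use.

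\section{Assumptions and the main results}\label{sec2}

We denote by $\mathcal P_l(\R_+)$ the probability measures with a finite moment of order $l$, and by $W_l$ the Wasserstein distance. The Lebesgue measure of a set $E$ is $|E|$, and $\langle\varphi\rangle_E$ is the Lebesgue average of $\varphi$ over $E$. Unless another measure is named, ``a.e.'' and ``singular'' refer to Lebesgue measure.

\subsection{Control rules}

We use the canonical space of \cite{LJM}. Its coordinates are a continuous path $X\ge0$, a relaxed control $Q_t(\mathrm du)\dd t$ with $Q_t\in\mathcal P(U)$, and a continuous non-decreasing path $K$ with $K_0=0$.

\begin{definition}
A probability measure $P$ is a control rule if $X_0\sim\lambda$, $\int_0^TX_t\dd K_t=0$ a.s., and $M:=X-X_0-K$ is a martingale with quadratic variation $2\int_0^\cdot\int_Uu\,Q_t(\mathrm du)\dd t$.
\end{definition}

This is the martingale problem of \cite{LJM} with zero drift and $\sigma^2=2u$. The cost $\mathcal J(\mu,P)$ is given by \eqref{cost}, with $\int_UL\dd Q_t$ in place of $L(u_t)$.

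\subsection{Relaxed MFG solutions and their flux}

\begin{definition}
A control rule $P$ is a relaxed MFG solution if it minimizes $\mathcal J(\mu,\cdot)$ for $\mu_t=P\circ X_t^{-1}$. We write $\kappa$ for its flux, and $\mathcal T$ for the set of $t\in(0,T)$ satisfying \eqref{marc}.
\end{definition}

\begin{assumptionA}\leavevmode
\begin{description}
\item[(A.1)] \textbf{(Control)} $U=[a_-,a_+]$ with $0<a_-<a_+$, and $L:U\to\R$ is Lipschitz and strongly convex.
\item[(A.2)] \textbf{(Running and Terminal Costs)} $f$ is bounded, continuous, uniformly $W_2$-Lipschitz in $\mu$, and $C^2$ in $x$ with $f_x,f_{xx}$ bounded. The function $g$ is bounded and Lipschitz in $(x,\mu)$.
\item[(A.3)] \textbf{(Price of Reflection)} $|h(t,\mu)-h(s,\nu)|\le C\big(|t-s|^{1/2}+W_2(\mu,\nu)\big)$.
\item[(A.4)] \textbf{(Initial Law)} $\lambda\in\mathcal P_{2+\eta}(\R_+)$ for some $\eta>0$.
\end{description}
\end{assumptionA}

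\begin{remark}
Under Assumption (A), relaxed MFG solutions exist by \cite[Theorem 2.1]{LJM}. We impose no monotonicity, and the results below hold for each solution. Controlled drifts and general prices rougher than (A.3) are not treated.
\end{remark}

\begin{theorem}\label{main}
Under Assumption (A), the flux of every relaxed MFG solution has the following properties.
\begin{enumerate}
\item[(i)] On $\mathcal T$, the flux and Lebesgue measure have the same null sets.
\item[(ii)] The restriction of the flux to $[0,T]\setminus\mathcal T$ is singular.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{dim}
Under Assumption (A), let $\kappa$ be the flux of a relaxed MFG solution and let $\vartheta>1/2$. For $\kappa$-a.e.\ $t$,
\[
\kappa\big([t-s,t+s]\big)\le s\exp\big((\log(1/s))^{\vartheta}\big)\qquad\text{for all small }s>0 .
\]
In particular, $\kappa$ vanishes on every Borel set of Hausdorff dimension less than one.
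\end{theorem}

If $h$ is also H\"older in time with an exponent larger than $1/2$, then $\mathcal T=(0,T)$ and the flux is equivalent to Lebesgue measure. At the exponent $1/2$ both behaviours occur.

\begin{corollary}\label{lac}
Assume (A.1), (A.2) and (A.4). Let $h_1$ be $W_2$-Lipschitz, let $(c_n)$ be a bounded sequence, and let
\[
h(t,\mu)=h_0(t)+h_1(\mu),\qquad h_0(t)=\sum_{n\ge1}c_n2^{-n}\cos(4^nt).
\]
The flux of every relaxed MFG solution is equivalent to Lebesgue measure if $\sum c_n^2<\infty$, and is purely singular if $\sum c_n^2=\infty$.
\end{corollary}

\begin{proof}
For $4^{-j-1}\le|s|\le4^{-j}$ we have
$|h_0(t+s)-h_0(t)|\le C|s|^{1/2}\sum_n|c_n|2^{-|n-j|}$.
Hence (A.3) holds, and Young's inequality gives $\mathcal T=(0,T)$ when $\sum c_n^2<\infty$.

Conversely, take a Schwartz function $\varphi$ such that $\xi\mapsto\int\varphi(s)e^{i\xi s}\dd s$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then
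\[
\int_\R\big(h_0(t+s)-h_0(t)\big)4^n\varphi(4^ns)\dd s=\tfrac12c_n2^{-n}e^{i4^nt}.
\]
Since $\sum_n16^n|\varphi(4^ns)|\le Cs^{-2}$, the Cauchy--Schwarz inequality yields
$\sum c_n^2\le C\int_\R|h_0(t+s)-h_0(t)|^2s^{-2}\dd s$.
So $\mathcal T=\emptyset$ when $\sum c_n^2=\infty$. Theorem~\ref{main} applies in both cases.
\end{proof}

In \cite{LJM} the price $h$ is the only coefficient required to be continuous in time. This requirement cannot be dropped, even under the ellipticity and convexity assumptions of that paper.

\begin{corollary}
Let $U$ and $\lambda$ be as above, $f=g=0$, and $L(u)=(u-a_0)^2$ with $a_0\in U$. There is a Borel function $h:[0,T]\to\{0,1\}$, equal to $1$ a.e., for which no relaxed MFG solution exists.
\end{corollary}

\begin{proof}
Let $P^k$ be a solution for the price $k^{-1}\sum_n2^{-n}\cos(4^nt)$. By Corollary~\ref{lac}, its flux is carried by a Borel null set $Z_k$. Since $\E K_T$ is bounded over all control rules, comparison with $u\equiv a_0$ shows that the expected running cost of $P^k$ is $O(1/k)$.

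Let $h$ be the indicator of the complement of $\bigcup_kZ_k$. The rules $P^k$ pay nothing for reflection, so the infimum of the cost is $0$. A rule of zero cost must use $u\equiv a_0$. That rule is the solution for the price $0$, so its flux is equivalent to Lebesgue measure and $\int h\dd\kappa>0$. The infimum is therefore not attained.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec3}

Lemmas~\ref{hjb} and~\ref{fp} give scale-invariant estimates for the optimal feedback and the marginals. Lemma~\ref{sing} shows that the flux is singular where the second derivative of the value function is unbounded, and Lemma~\ref{area} shows that this is the case a.e.\ outside $\mathcal T$. Lemmas~\ref{ent} and~\ref{equiv} give the equivalence on $\mathcal T$.

Fix a relaxed MFG solution $P$. Write $f(t,x)=f(t,x,\mu_t)$, $g(x)=g(x,\mu_T)$ and $H(t)=h(t,\mu_t)$, and extend $H$ continuously to $\R$ by constants. The Skorokhod formula and the Burkholder--Davis--Gundy inequality give
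\begin{equation}\label{bdg}
W_{2+\eta}(\mu_s,\mu_t)\le C|t-s|^{1/2},
\end{equation}
so $H$ is $1/2$-H\"older. Define
\[
\mathcal M(t):=\int_\R\frac{|H(t+s)-H(t)|^2}{s^2}\dd s,\qquad
\beta(t,x)^2:=\frac1{x^4}\int_0^{x^2}|H(t+s)-H(t)|^2\dd s .
\]
Then $\beta$ is bounded and $\int_0^\infty\beta(t,x)^2\dd x/x\le\mathcal M(t)$.

Let $G(z):=\min_{u\in U}(uz+L(u))$, and let $A(z)$ be the minimizer. By (A.1), $A=G'$ is Lipschitz, and for some $R_0$,
\begin{equation}\label{ham}
A=a_-\text{ on }[R_0,\infty),\quad A=a_+\text{ on }(-\infty,-R_0],\quad uz+L(u)-G(z)\ge c|u-A(z)|^2 .
\end{equation}

Both theorems are local in $(0,T)$, since $\kappa$ has no atoms. In the estimates below, times therefore range over a compact subinterval of $(0,T)$, and the lengths $x,r$ lie below a small threshold unless we say otherwise. The threshold and the constants $c,C$ may depend on that subinterval and on $P$. The symbol $\asymp$ denotes comparability up to such constants. We use the boxes
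\begin{gather*}
\Pi(t,r)=(t,t+r^2)\times(0,r),\\
D(t,x)=[t,t+\tfrac12x^2]\times[\tfrac34x,\tfrac54x],\qquad D^*(t,x)=(t,t+x^2)\times(\tfrac12x,\tfrac32x).
\end{gather*}
The labels (P1)--(P4) refer to the Appendix.

\begin{lemma}\label{hjb}
There is a continuous function $w$ on $(0,T)\times\R_+$ such that, on $\{x>0\}$, the functions $z=w_x$, $q=G(z)$, $a=A(z)$ and $\zeta=x|z_x|$ have the following properties.
\begin{enumerate}
\item[(i)] $q\in W^{1,2}_{4,\mathrm{loc}}$, the functions $z$ and $q_x=az_x$ are continuous, and
\begin{equation}\label{pde}
w(t,0)=-H(t),\qquad w_t+q_x+f_x=0,\qquad z_t+q_{xx}+f_{xx}=0 .
\end{equation}
\item[(ii)] The quantity $\gamma(t,r)^2:=\inf_{k\in\R}\langle|z-k|^2\rangle_{\Pi(t,r)}$ is bounded, and for some $\theta\in(0,1)$,
\begin{equation}\label{rec}
\gamma(t,\theta r)^2\le\tfrac12\gamma(t,r)^2+C\langle\beta^2\rangle_{\Pi(t,r)}+Cr^2 .
\end{equation}
\item[(iii)] We have $\zeta+x^2\langle|z_t|^4\rangle_{D(t,x)}^{1/4}\le C$ and
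\begin{equation}\label{osc}
\big(\osc_{D(t,x)}z\big)^2\le C\min\big\{\gamma(t,2x)^2,\langle\zeta^2\rangle_{D^*(t,x)}\big\}+Cx^2 .
\end{equation}
For all $x$ bounded away from $0$, $z_x$ is bounded and $z_t$ is uniformly locally in $L^4$.
\item[(iv)] $Q_t=\delta_{a(t,X_t)}$ holds $\mathrm dt\otimes P$-a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} We regularize. Let $G^n,H^n,g^n$ be smooth uniform approximations of $G,H,g$, with $(G^n)'\in U$ and with uniform bounds on the $1/2$-H\"older norm of $H^n$ and on $(g^n)'$. Let $f^n\to f$ locally uniformly on $[0,T)\times\R_+$, with uniform bounds on $f^n,f^n_x,f^n_{xx}$. For each $n$, all derivatives of these functions are taken bounded. To ensure compatibility at the corner, we take $H^n$ constant and $f^n=0$ near $t=T$, and $(g^n)'=-H^n(T)$ near $x=0$. The uniformly parabolic problem
\[
w^n_t+G^n(w^n_x)_x+f^n_x=0,\qquad w^n(t,0)=-H^n(t),\qquad w^n(T,\cdot)=(g^n)'
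\]
has a classical solution with bounded derivatives \cite[Chapter V]{LSU}. The maximum principle bounds $w^n$ uniformly in $n$. In the next two steps we drop the index $n$; all constants are independent of it.

\textbf{Step 2:} We prove (ii) by Campanato's comparison method. Let $\ell(t,x)=\int H(t+x^2s)\phi(s)\dd s$, where $\phi\in C_c^\infty(0,1)$ is a probability density. Then $|\ell_x|+x|\ell_t|\le C\beta$. The function $\tilde w=w+\ell$ vanishes at $x=0$ and solves
\[
\tilde w_t+G(\tilde w_x-\ell_x)_x=\ell_t-f_x .
\]
Test this equation with $\tilde w$ times the square of a cutoff in $x$, and apply Hardy's inequality to the term $\ell_t$. This gives $\int_0^T\int_k^{k+1}z^2\le C$ for all $k\ge0$.

On $\Pi=\Pi(t,r)$, let $w^0$ be the weak solution of the monotone equation $w^0_t+G(w^0_x)_x=0$ that equals $\tilde w$ at $x=0$, at $x=r$ and at time $t+r^2$. Testing the difference of the equations with $\varphi=\tilde w-w^0$ gives
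\[
a_-\|\varphi_x\|_{L^2(\Pi)}^2\le C\iint_\Pi\Big(\beta|\varphi_x|+\beta\frac{|\varphi|}x+|\varphi|\Big).
\]
By Hardy's inequality, $z^0=w^0_x$ satisfies $\langle|z-z^0|^2\rangle_\Pi\le C\langle\beta^2\rangle_\Pi+Cr^2$.

The odd extension of $w^0$ in $x$ solves the same equation across $x=0$. By difference quotients, the even extension of $z^0$ is a local weak solution of $z^0_t+(G'(z^0)z^0_x)_x=0$. Applying (P1) to $z^0$ minus a constant, we get for $\theta\le1/2$
\[
\gamma(t,\theta r)^2\le C\theta^{2\alpha}\gamma(t,r)^2+C\theta^{-3}\langle|z-z^0|^2\rangle_\Pi .
\]
A small $\theta$ gives \eqref{rec}. Since $\beta$ is bounded, iteration from a fixed scale bounds $\gamma$.

\textbf{Step 3:} We prove (iii). Apply (P1) on $D^*=D^*(t,x)$ to $z_t+(G'(z)z_x)_x=-f_{xx}$. On smaller boxes, the oscillation and the rescaled H\"older seminorm of $z$ are at most $C\inf_k\langle|z-k|^2\rangle_{D^*}^{1/2}+Cx^2$. The inclusion $D^*\subset\Pi(t,2x)$ gives the first bound in \eqref{osc}. The second follows from Poincar\'e's inequality in $x$, because the equation bounds the variation in time of a smooth spatial average of $z$ by $C\langle\zeta\rangle_{D^*}+Cx^2$.

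The coefficient $G'(z)$ is now H\"older continuous, uniformly after rescaling. The bounds on $z_x$ and $z_t$ follow from (P2), applied to $q$ minus a constant, since $q_t+G'(z)q_{xx}=-G'(z)f_{xx}$. Away from $x=0$ the same argument is used at a fixed scale.

These estimates imply $|z^n|\le C(1+\log^+(1/x))$. Along a subsequence, $z^n$ and $z^n_x$ converge locally uniformly on $\{x>0\}$, and $z^n$ converges in each $L^2(\Pi(t,r))$. The limit of $w^n=-H^n+\int_0^xz^n$ satisfies (i)--(iii).

\textbf{Step 4:} We prove (iv). The function $v^n(t,x)=g^n(x)+\int_t^T(G^n(z^n)+f^n)(s,x)\dd s$ satisfies $v^n_x=w^n$. It\^o's formula gives, uniformly over control rules $P'$,
\[
\mathcal J(\mu,P')=\int v^n(0,\cdot)\dd\lambda+\E^{P'}\!\int_0^T\!\!\int_U\big(uz^n+L(u)-G(z^n)\big)(t,X_t)\,Q_t(\mathrm du)\dd t+o(1).
\]
The expectation is nonnegative. It vanishes for the feedback $A(z^n)$, which is Lipschitz in $x$ and so defines a control rule. By optimality it tends to $0$ for $P'=P$. The occupation times formula gives $X_t>0$ for $\mathrm dt\otimes P$-a.e.\ point, and (iv) follows from \eqref{ham} and Fatou's lemma.
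\end{proof}

Set $F(t,x):=\mu_t([0,x])$. For an interval $J$ with endpoints $t_0<t_1$, write $r_J=|J|^{1/2}$ and $[\varphi]_J=\varphi(t_1)-\varphi(t_0)$.

\begin{lemma}\label{fp}
On $\{x>0\}$, the function $F$ is positive and $C^1$, and $p:=aF_x$ satisfies $F_t=p_x$. Moreover:
\begin{enumerate}
\item[(i)] For each $k\ge1$, $F(s,kr)\le C_kF(t,r)$ whenever $|s-t|\le k^2r^2$.
\item[(ii)] $xp+x^2|p_x|\le CF$.
\item[(iii)] There is $\Lambda>1$ such that $F(t,r/\Lambda)\le(1-c)F(t,r)$.
\item[(iv)] $\kappa(J)\asymp r_JF(t,r_J)$ for $t\in\bar J$, and for every $y>0$,
\begin{equation}\label{tanaka}
\kappa(J)=\int_Jp(t,y)\dd t-\Big[\int_0^yF\dd x\Big]_J .
\end{equation}
\item[(v)] $\mathcal T=\{t\in(0,T):\mathcal M(t)<\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} By Lemma~\ref{hjb}(iv), $\partial_t\mu=(a\mu)_{xx}$ on $\{x>0\}$. By (P3), $\mu_t$ has there a continuous density $m$, and
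\[
m_t=(am_x+a_xm)_x,\qquad p_t-ap_{xx}=a_tm\quad\text{for }p=am .
\]
Lemma~\ref{hjb}(iii) allows us to apply (P1) to the first equation and then (P2) to the second. Thus $p_x$ is continuous, and for all $x>0$ and small $r\le x/2$,
\begin{equation}\label{locp}
p(t,x)+r|p_x(t,x)|\le Cr^{-3}\int_{t-r^2}^t\mu_s\big([x-r,x+r]\big)\dd s .
\end{equation}
For $\psi\in C_c^\infty(0,\infty)$, It\^o's formula for $x\mapsto\int(y-x)^+\psi(y)\dd y$ gives \eqref{tanaka} integrated against $\psi$. This proves \eqref{tanaka}, and differentiation in $y$ gives $F_t=p_x=(aF_x)_x$. Harnack's inequality shows that $F>0$.

\textbf{Step 2:} We prove (i) by the selection of scales used for backward Harnack inequalities, as in \cite{SY}. Harnack's inequality gives an $N$ with $F(t+x^2/4,x/2)\ge2^{-N}F(t,x)$. Iterating this, and using Harnack's inequality once more at scale $R$, we obtain for each $j\ge1$
\begin{equation}\label{chain}
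F(s,r/2)\ge c_j(r/R)^NF(t-2R^2,2^jR),\qquad r\le R\le r_*,\quad|s-t|\le r^2,
\end{equation}
where $r_*$ is small and fixed. In particular $F(s,r/2)\ge cr^N$.

Let $\hat F(R)=\sup\{F(s',R):s'\in[0,T],\ |s'-t|\le R^2\}$, and choose $R\in\{r,2r,4r,\dots\}$ maximizing $R^{-N}\hat F(R)$. We claim that $\hat F(r)\le CF(s,r/2)$ for $|s-t|\le r^2$. If $R>r_*$, this follows from $\hat F(r)\le(r/r_*)^N$. Otherwise, since $K$ is non-decreasing, the exponential inequality for $M$ after time $t-2R^2$ gives
\[
\hat F(R)\le F(t-2R^2,2^jR)+\sum_{k\ge j}e^{-c4^k}\hat F(2^{k+1}R).
\]
By maximality $\hat F(2^{k+1}R)\le2^{(k+1)N}\hat F(R)$, so the sum is at most $\hat F(R)/2$ for a fixed large $j$. Then $\hat F(r)\le2(r/R)^NF(t-2R^2,2^jR)$, and \eqref{chain} proves the claim. Iteration gives (i), and (ii) follows from \eqref{locp}.

\textbf{Step 3:} Condition on the past at time $t-r^2$, on the event $X_{t-r^2}\le r$. The second moment of $X_t$ is at least $2a_-r^2$, and its fourth moment is at most $Cr^4$. By the Paley--Zygmund and Markov inequalities, $c_1r<X_t\le C_1r$ with conditional probability at least $c$. Hence
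\[
F(t,C_1r)-F(t,c_1r)\ge cF(t-r^2,r)\ge c'F(t,C_1r),
\]
which is (iii).

The upper bound in (iv) follows from \eqref{tanaka} with $y=r_J$, together with (i) and (ii). For the lower bound, the quadratic variation of $M$ over $J$ is at least $2a_-|J|$. By time change, $M-M_{t_0}$ reaches $-2r_J$ during $J$ with conditional probability at least $c$. If also $X_{t_0}\le r_J$, then $[K]_J\ge r_J$. So $\kappa(J)\ge cr_JF(t_0,r_J)$.

\textbf{Step 4:} By (iii), $F(t,x)\le Cx^{\alpha_0}$ for some $\alpha_0\in(0,1)$. So $|F_t|\le Cx^{\alpha_0-2}$ for small $x$. By \eqref{locp} at a fixed scale, the integral of $|F_t|$ over the remaining $x$ is bounded. Splitting at $x=r=|t-s|^{1/2}$, we find
\[
W_1(\mu_s,\mu_t)=\int_0^\infty|F(s,x)-F(t,x)|\dd x\le Cr^{1+\alpha_0}.
\]
On the line, the monotone coupling is optimal for $W_1$, $W_2$ and $W_{2+\eta}$ simultaneously. H\"older interpolation with \eqref{bdg} gives $W_2(\mu_s,\mu_t)\le C|t-s|^{1/2+\eta'}$ for some $\eta'>0$. Therefore $|H(s)-h(s,\mu_t)|\le C|t-s|^{1/2+\eta'}$, which proves (v).
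\end{proof}

From now on, $I$ is a short half-open interval with $\bar I\subset(0,T)$. Let $\mathcal D_n$ be its partition into $4^n$ equal half-open intervals, $\mathcal D=\bigcup_n\mathcal D_n$, and $r_n=2^{-n}r_I$. Let $J_n(t)$ be the member of $\mathcal D_n$ containing $t$. For $J\in\mathcal D$ with left endpoint $t_0$, put $z_J=z(t_0,r_J)$, and set
\[
z_n(t):=z_{J_n(t)},\qquad\mathcal B:=\{t\in I:\sup_n|z_n(t)|<\infty\}.
\]
Chaining \eqref{osc} gives
\begin{equation}\label{bloch}
|z_{n+1}-z_n|\le C_0,\qquad|z(t,x)-z_J|\le C\big(1+\log(r_J/x)\big)\quad(t\in\bar J,\ x\le r_J).
\end{equation}
We will apply the divergence theorem, on finite unions of rectangles in $\{x>0\}$, to continuous vector fields whose distributional divergence is locally integrable. This is justified by mollification.

\begin{lemma}\label{sing}
The restriction of $\kappa$ to $I\setminus\mathcal B$ is singular.
\end{lemma}

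\begin{proof}
\textbf{Step 1:} We construct two martingales. From \eqref{pde}, $F_t=p_x$ and $pz_x=F_xq_x$, we obtain
\[
(q-xq_x)_x-(xz)_t=xf_{xx},\qquad(pz-Fq_x)_x-(Fz)_t=Ff_{xx}.
\]
The second is an identity of Rellich type. It follows that the quantities
\begin{align*}
\mathsf A(J)&=\int_J(q-xq_x)(t,y)\dd t-\Big[\int_0^yxz\dd x\Big]_J-\int_J\int_0^yxf_{xx}\dd x\dd t,\\
\mathsf B(J)&=\int_J(pz-Fq_x)(t,y)\dd t-\Big[\int_0^yFz\dd x\Big]_J-\int_J\int_0^yFf_{xx}\dd x\dd t
\end{align*}
do not depend on $y>0$. They are additive in $J$. Now take $y=r_J$. In the bracket of $\mathsf A(J)$ we may replace $z$ by $z-z_J$. From $\mathsf B(J)$ we subtract $z_J$ times \eqref{tanaka}, which replaces $z$ by $z-z_J$ in both places. By \eqref{bloch}, the bound on $\zeta$ and Lemma~\ref{fp},
\[
|\mathsf A(J)-G(z_J)|J||\le C|J|,\qquad|\mathsf B(J)-z_J\kappa(J)|\le Cr_JF(t_0,r_J)\le C\kappa(J).
\]
Consequently, with respect to the partitions $\mathcal D_n$,
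\begin{equation}\label{marts}
\begin{aligned}
\mathsf A(J_n)/|J_n|&=G(z_n)+O(1)&&\text{is a martingale under Lebesgue measure},\\
\mathsf B(J_n)/\kappa(J_n)&=z_n+O(1)&&\text{is a martingale under }\kappa .
\end{aligned}
\end{equation}
Both have bounded increments.

\textbf{Step 2:} Apply (P4) to the first martingale. For a.e.\ $t\notin\mathcal B$, the sequence $z_n(t)$ changes sign infinitely often, so $|z_n(t)|\le C_0$ for infinitely many $n$.

Suppose the lemma is false. By the Lebesgue differentiation theorem, we can choose such a $t$ which is a density point of $I\setminus\mathcal B$, and for which the normalized restrictions of $\kappa$ and Lebesgue measure to $J_n(t)$ have total variation distance tending to $0$.

Fix $R>C_0$, and let $n\to\infty$ along the indices with $|z_n(t)|\le C_0$. On $J_n(t)$, let $\tau$ be the first $k\ge n$ with $|z_k|\ge R$. Let $\pi_\pm$ be the Lebesgue proportion of $J_n(t)$ on which $\tau<\infty$ and $\pm z_\tau>0$. Since $\{\tau=\infty\}\subset\mathcal B$, we have $\pi_++\pi_-=1-o(1)$. The corresponding proportions under $\kappa$ are $\pi_\pm+o(1)$. The stopped martingales are bounded, and $R\le|z_\tau|\le R+C_0$. Optional stopping and \eqref{ham} give
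\[
R\,|a_-\pi_+-a_+\pi_-|\le C+o(1),\qquad R\,|\pi_+-\pi_-|\le C+o(1),
\]
with $C$ independent of $R$. Together these imply $R(a_+-a_-)\le C'$, which is false for large $R$.
\end{proof}

The remaining lemmas use sawtooth regions, as in the Calder\'on--Stein theory of the area integral \cite[Chapter VII]{St}. Let $E\subset\bar I$ be compact and nonempty, and put $\delta(t)=\dist(t,E)^{1/2}$. Call $J\in\mathcal D$ \emph{far} if $\dist(J,E)\ge|J|$. Subintervals in $\mathcal D$ of a far interval are far, and the far intervals cover $I\setminus E$. Let $\mathcal W_n$ be the partition of $I$ into the maximal intervals that are far or belong to $\mathcal D_n$. For $J\in\mathcal W_j$ and $n\ge j$, define
\[
\Omega_n(J):=\bigcup_{J'\in\mathcal W_n,\ J'\subset J}J'\times(r_{J'},r_J).
\]
These regions have three properties.
\begin{description}
\item[(S1)] $\delta(t)\le3x$ on $\Omega_n(J)$. Indeed, the interval $J''\in\mathcal D$ containing $t$ with $r_{J''}/2\le x<r_{J''}$ is not far, so $\delta(t)^2\le2|J''|\le8x^2$.
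\item[(S2)] The increasing union of the $\Omega_n(I)$ contains $\{t\in I,\ \delta(t)<x<r_I\}$, since $\delta\ge r_{J'}$ on a far interval $J'$.
\item[(S3)] The integral of $x$ over the vertical sides of $\Omega_n(J)$ is at most $2|J|$. The outer sides contribute at most $|J|$, and the side between neighbours $J',J''$ at most $(|J'|+|J''|)/2$.
\end{description}

\begin{lemma}\label{area}
$\mathcal M(t)<\infty$ for a.e.\ $t\in\mathcal B$.
\end{lemma}

\begin{proof}
By inner regularity, it suffices to consider a compact set $E$ in the interior of $I$ on which $\sup_n|z_n|$ is bounded. By (S1) and \eqref{osc}, $z$ is bounded on $\Omega_n(I)$, uniformly in $n$. If $\Gamma'=G$, then \eqref{pde} gives
\[
\big(xqq_x-\tfrac12q^2\big)_x+\big(x\Gamma(z)\big)_t=xq_x^2-xqf_{xx}.
\]
Integrating over $\Omega_n(I)$ and using (S3), we bound $\iint_{\Omega_n(I)}xq_x^2$ uniformly in $n$. By (S2) and the boundedness of $\zeta$,
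\begin{equation}\label{areafin}
\int_I\int_0^{r_I}\frac{\zeta(s,x)^2}{x+\delta(s)}\dd x\dd s<\infty .
\end{equation}

Choose $\psi\in C_c^\infty(1/2,1)$ with $\int\psi=1$ and $\int y\psi(y)\dd y=0$, and let $w_r(t)=\int\psi(y)w(t,ry)\dd y$. From \eqref{pde},
\begin{gather*}
|H(t)+w_r(t)|\le C\int_0^r|z(t,x)-z(t,r)|\dd x\le C\int_0^r\zeta(t,x)\dd x,\\
|w_r'(t)|\le Cr^{-2}\int_0^r\zeta(t,x)\dd x+C .
\end{gather*}
With $\Theta(s,r)=r^{-1}\int_0^r\zeta(s,x)^2\dd x$, it follows that
\[
\frac{|H(t\pm r^2)-H(t)|^2}{r^2}\le C\Big(\Theta(t,r)+\Theta(t\pm r^2,r)+\int_0^1\Theta(t\pm\sigma r^2,r)\dd\sigma+r^2\Big).
\]
Integrate against $\mathrm dt\dd r/r$, over $t\in E$ and $r^2<\dist(E,\partial I)$. For $|\sigma|\le1$, the point $s=t+\sigma r^2$ satisfies $\delta(s)\le r$. Each term containing $\Theta$ therefore contributes at most
\[
\int_I\int_0^{r_I}\zeta(s,x)^2\int_{\max(x,\delta(s))}^\infty\frac{\mathrm dr}{r^2}\dd x\dd s,
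\]
which is finite by \eqref{areafin}. Hence $\int_E\mathcal M<\infty$.
\end{proof}

We turn to absolute continuity. Let $\varepsilon(t,x):=\osc_{D(t,x)}a$, and define
\[
b(t,x):=\iint\frac{\phi(\sigma,y)}{a(t+\sigma x^2,xy)}\dd\sigma\dd y,\qquad\rho:=\frac{F}{xb},
\]
where $\phi$ is a smooth probability density with compact support in $(0,\frac12)\times(\frac34,\frac54)$. Then $b$ is smooth, $b\asymp1$, and
\begin{equation}\label{bb}
|ab-1|+x|b_x|+x^2|b_{xx}|+x^2|b_t|\le C\varepsilon .
\end{equation}
By Lemma~\ref{fp},
\begin{equation}\label{rho}
p+x|\rho_x|+x^2|\rho_t|\le C\rho,\qquad\rho(t,r_J)\asymp\kappa(J)/|J|\quad(t\in J).
\end{equation}
The next inequality is a parabolic relative of the integration by parts that compares a Green function with the distance to the boundary; see, for example, \cite{FLM}.

\begin{lemma}\label{ent}
Let $\Psi(\rho)=-\log\rho$ or $\Psi(\rho)=\rho\log\rho$, and let $\omega=\rho^2\Psi''(\rho)$, so that $\omega=1$ or $\omega=\rho$. There are continuous functions
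\[
V=\Psi(\rho)+\Psi'(\rho)(p-\rho)+O(\omega),\qquad Y=-F\Psi'(\rho)+O(x\omega)
\]
such that the distribution $V_x+Y_t$ is a continuous function and $V_x+Y_t\ge-C\omega\varepsilon^2/x$.
\end{lemma}

\begin{proof}
Put $e=x\rho_x/\rho$, $\xi=p-\rho$ and $S=\rho\Psi'(\rho)-\Psi(\rho)$. Then $e$ is bounded, $S_x=\omega e/x$ and $S_t=\omega\rho_t/\rho$. Let $\mathcal E$ denote any continuous function bounded in absolute value by $C\omega\varepsilon(|e|+\varepsilon)/x$. The relations $p=a(xb\rho)_x$ and $F_t=p_x$, with \eqref{bb}, give
\begin{equation}\label{xi}
\xi=\rho\big(abe+O(\varepsilon)\big),\qquad xb\rho_t=\rho_x+\xi_x-xb_t\rho .
\end{equation}
Since $\rho_x+\xi_x=F_t$,
\begin{equation}\label{e1}
\big(\Psi(\rho)+\Psi'(\rho)\xi\big)_x-\big(F\Psi'(\rho)\big)_t=\Psi''(\rho)\rho_x\xi-xbS_t=\frac{ab\,\omega e^2}x-xbS_t+\mathcal E .
\end{equation}
In the sense of distributions,
\begin{equation}\label{e2}
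2xbS_t=(x^2bS_t)_x-(x^2bS_x)_t+x^2b_tS_x-x^2b_xS_t ,
\end{equation}
and $x^2b_tS_x=\mathcal E$. For the last term, let $\chi=xb_x\omega/(b\rho)$, so that $|\chi|+x|\chi_x|\le C\varepsilon\omega/\rho$. By \eqref{xi},
\begin{equation}\label{e3}
x^2b_xS_t=\chi(\rho_x+\xi_x-xb_t\rho)=(\chi\xi)_x+\mathcal E .
\end{equation}
Define
\[
V=\Psi(\rho)+\Psi'(\rho)\xi+\tfrac12x^2bS_t-\tfrac12\chi\xi,\qquad Y=-F\Psi'(\rho)-\tfrac12x^2bS_x .
\]
They have the stated form by \eqref{rho}. Equations \eqref{e1}--\eqref{e3} give $V_x+Y_t=ab\,\omega e^2/x+\mathcal E$, and Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{equiv}
For every $N$, the flux and Lebesgue measure have the same null sets on $E=\{t\in\bar I:\mathcal M(t)\le N\}$.
\end{lemma}

\begin{proof}
The set $E$ is compact by Fatou's lemma, and we may assume it is nonempty. Constants may now depend on $N$.

\textbf{Step 1:} We show that, for $J\in\mathcal W_j$ and $n\ge j$,
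\begin{equation}\label{carl}
\iint_{\Omega_n(J)}\frac{\varepsilon^2}x\le C|J| .
\end{equation}
If $s'\in E$ is nearest to $s$, then $\beta(s,x)\le\beta(s',x)+C\delta(s)/x$ because $H$ is $1/2$-H\"older. Using this for $x>\delta(s)$, and $\beta\le C$ otherwise, we get
\begin{equation}\label{betaE}
\int_0^\infty\frac{\beta(s,x)^2}{x+\delta(s)}\dd x\le C\qquad\text{for all }s .
\end{equation}
Next, integrate \eqref{rec} against $\mathrm dr/r$. Since $\gamma$ is bounded, we obtain for $0<\varrho<2r_J$
\[
\int_\varrho^{2r_J}\gamma(t,r)^2\frac{\mathrm dr}r\le C+C\int_\varrho^{2r_J}\langle\beta^2\rangle_{\Pi(t,r)}\frac{\mathrm dr}r .
\]
This extends to $\varrho=0$ by monotone convergence. By (S1) and \eqref{osc}, the left side of \eqref{carl} is thus at most
\[
C|J|+C\int_J\int_{2\delta(t)/3\le r\le2r_J}\Big(\iint_{\Pi(t,r)}\beta^2\Big)\frac{\mathrm dr}{r^4}\dd t .
\]
A point $(s,x)\in\Pi(t,r)$ occurring here satisfies $x+\delta(s)\le4r$, and $s$ lies in an interval of length $5|J|$. For fixed $(s,x,r)$, the variable $t$ ranges over a set of length at most $r^2$. Integrating in $t$ and then in $r$ produces the weight $C/(x+\delta(s))$. So \eqref{betaE} gives \eqref{carl}.

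\textbf{Step 2:} Let $k_n$ equal $\kappa(J')/|J'|$ on each $J'\in\mathcal W_n$. This is a positive martingale under Lebesgue measure. For $\Psi=-\log$, Lemma~\ref{ent} gives $V=-\log\rho+O(1)$ and $Y=O(x)$. Integrate over $\Omega_n(J)$ and use (S3), \eqref{rho} and \eqref{carl}. The result is
\begin{equation}\label{jensen}
\log\frac{\kappa(J)}{|J|}\le\langle\log k_n\rangle_J+C,\qquad J\in\mathcal W_j,\ j\le n .
\end{equation}
This is the reverse Jensen condition of \cite{Hr}. By Jensen's inequality, $k_j\le C\langle\sqrt{k_n}\rangle_J^2$ on $J$. Doob's $L^2$ inequality gives $\int_I\max_{j\le n}k_j\le C\int_Ik_n=C\kappa(I)$. Hence $\sup_nk_n$ is integrable, and $k_n$ converges a.e.\ and in $L^1$ to some $k$. Fatou's lemma and \eqref{jensen} with $J=I$ give $\int_I\log k>-\infty$, so $k>0$ a.e.

Let $\nu$ be the measure obtained from $\kappa|_I$ by spreading the mass of each maximal far interval uniformly over that interval. Then $\nu=\kappa$ on $E$, and $k_n=\nu(J_n)/|J_n|$. Therefore $\nu=k\dd t$, and the lemma follows.
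\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{fp}(v), $\mathcal T\cap\bar I$ is the union over $N\in\mathbb N$ of the sets in Lemma~\ref{equiv}. This gives (i) on $I$. By Lemma~\ref{area}, $I\setminus\mathcal T$ is contained in the union of $I\setminus\mathcal B$ and a Lebesgue-null set. So Lemma~\ref{sing} gives (ii) on $I$. Countably many intervals $I$ cover $(0,T)$.
\end{proof}

\section{Proof of Theorem \ref{dim}}\label{sec4}

We keep the notation of Section~\ref{sec3}. By \eqref{ham}, the feedback varies only where $z$ lies in a bounded interval. In $n$ steps, a martingale with bounded increments accumulates expected quadratic variation $O(\sqrt n)$ in such an interval. The next lemma turns this into a bound on the entropy of $\kappa$.

\begin{lemma}\label{entropy}
For $n\ge1$, $\displaystyle\sum_{J\in\mathcal D_n}\kappa(J)\log^+\frac{\kappa(J)}{|J|}\le C\sqrt n$.
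\end{lemma}

\begin{proof}
\textbf{Step 1:} If $\varepsilon(t,x)\ne0$, then $|z|\le R_0$ somewhere in $D(t,x)$, by \eqref{ham} and connectedness. By \eqref{osc}, $|z|\le R_1$ on $D^*(t,x)$ for a fixed $R_1$. Choose a smooth convex function $\Phi$ with bounded derivative and with $\Phi''=1$ on $[-R_1,R_1]$. Then \eqref{osc} gives
\begin{equation}\label{epsphi}
\varepsilon(t,x)^2\le C\langle\Phi''(z)\zeta^2\rangle_{D^*(t,x)}+Cx^2 .
\end{equation}
The computation in Step 1 of Lemma~\ref{sing} extends to
\[
\big(p\Phi(z)-F\Phi'(z)q_x\big)_x-\big(F\Phi(z)\big)_t=-aF\Phi''(z)z_x^2+F\Phi'(z)f_{xx}.
\]
Integrate over $I\times(r_n,r_I)$. The top and the vertical sides contribute $O(1)$, by \eqref{bloch}. The bottom is estimated by Lemma~\ref{fp}, which yields
\begin{equation}\label{loctime}
\int_I\int_{r_n}^{r_I}F\Phi''(z)z_x^2\dd x\dd t\le C+C\int_I|z_n|\dd\kappa\le C\sqrt n .
\end{equation}
The last inequality holds because the second martingale in \eqref{marts} has bounded increments.

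The same estimate holds for the interval with the same left endpoint as $I$ and four times its length. Moreover, $\rho\asymp\rho(t,x)$ on $D^*(t,x)$ and $\rho\zeta^2/x\asymp Fz_x^2$. Thus \eqref{epsphi}, \eqref{loctime} and Fubini's theorem give, with $\Lambda$ from Lemma~\ref{fp}(iii),
\[
\int_I\int_{r_n/\Lambda}^{r_I}\frac{\rho\varepsilon^2}x\dd x\dd t\le C\sqrt n .
\]

\textbf{Step 2:} For $\Psi=\rho\log\rho$, Lemma~\ref{ent} gives $V=p\log\rho+O(\rho)$ and $|Y|\le Cx\rho(1+|\log\rho|)\le C(1+\log(1/x))$. Integrate over $I\times(y,r_I)$, where $r_n/\Lambda\le y\le r_n$. Since $\int_I\rho(t,y)\dd t\le C$ and $p\log^-\rho\le C\rho\log^-\rho\le C$, we obtain
\[
\int_I(p\log^+\rho)(t,y)\dd t\le C\sqrt n .
\]
For $t\in J\in\mathcal D_n$ and these $y$, we have $\rho(t,y)\asymp\kappa(J)/|J|$. By Lemma~\ref{fp}(iii),
\[
\frac1{r_n}\int_{r_n/\Lambda}^{r_n}p(t,y)\dd y\ge\frac{a_-}{r_n}\big(F(t,r_n)-F(t,r_n/\Lambda)\big)\ge c\,\frac{\kappa(J)}{|J|}.
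\]
Averaging the previous bound over $y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dim}]
Under $\kappa$, the ratio $|J_n|/\kappa(J_n)$ is a martingale, so $\Lambda_n:=\log^+(\kappa(J_n)/|J_n|)$ is a submartingale. Fix $\vartheta'\in(1/2,\vartheta)$. Doob's inequality and Lemma~\ref{entropy} give
\[
\kappa\Big(\max_{n\le2^j}\Lambda_n>2^{j\vartheta'}\Big)\le C2^{j(1/2-\vartheta')} .
\]
By the Borel--Cantelli lemma, $\Lambda_n(t)=O(n^{\vartheta'})$ for $\kappa$-a.e.\ $t\in I$. By Lemma~\ref{fp}(i) and (iv), $\kappa([t-s,t+s])\le C\kappa(J_n(t))$ when $s\asymp|J_n(t)|$. This proves the stated bound.

Taking $\vartheta<1$, we get $\kappa([t-s,t+s])=o(s^d)$ at $\kappa$-a.e.\ $t$, for every $d<1$. The mass distribution principle gives the last assertion.
\end{proof}

\section*{Appendix}

Below, $\mathcal O=(0,1]\times(-1,1)$, $\mathcal O'$ is a compact sub-box of $\mathcal O$, and $a:\mathcal O\to[a_-,a_+]$ is measurable. H\"older norms refer to the parabolic distance. The statements are used after rescaling and, for backward equations, after reversing time.

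\begin{description}
\item[(P1)] (De Giorgi--Nash--Moser; \cite[Chapter VI]{Lie}.) Let $y$ be a weak solution of $y_t=(ay_x+ky)_x+\varphi$, with $k$ and $\varphi$ bounded. Then
\[
\|y\|_{C^\alpha(\mathcal O')}\le C\big(\|y\|_{L^1(\mathcal O)}+\|\varphi\|_\infty\big),
\]
where $\alpha>0$ and $C$ depend only on $a_\pm$, $\|k\|_\infty$ and $\mathcal O'$. If $k=\varphi=0$ and $y\ge0$, then $y(s,x)\le C_\tau y(t,x')$ for points of $\mathcal O'$ with $t-s\ge\tau>0$.

\item[(P2)] (\cite[Chapter IV]{LSU}, \cite[Chapter VII]{Lie}.) If $a$ is H\"older continuous and $y\in W^{1,2}_{4,\mathrm{loc}}$ solves $y_t-ay_{xx}=\varphi$, then
\[
\|y_t\|_{L^4(\mathcal O')}+\|y_{xx}\|_{L^4(\mathcal O')}+\|y_x\|_{C^{1/4}(\mathcal O')}\le C\big(\|y\|_{L^4(\mathcal O)}+\|\varphi\|_{L^4(\mathcal O)}\big),
\]
where $C$ depends on $a_\pm$, $\mathcal O'$ and the H\"older norm of $a$. If $a_x$ is bounded, the same holds for weak solutions with $y,y_x,\varphi\in L^4$, by localization and uniqueness of weak solutions.

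\item[(P3)] (\cite[Sections 6.3--6.4]{BKRS}.) If $a_x$ is bounded, a locally finite nonnegative measure solving $\partial_t\mu=(a\mu)_{xx}$ in the interior of $\mathcal O$ has a locally H\"older density $m$, and $m_x\in L^l_{\mathrm{loc}}$ for every finite $l$.

\item[(P4)] (\cite[Theorem 4.3.1]{Dur}.) Almost surely, a martingale with uniformly bounded increments either converges to a finite limit, or has upper limit $+\infty$ and lower limit $-\infty$.
\end{description}

\end{document}
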